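# Tight Influence Bounds without the Hazard Matrix: a Two-Thirds Threshold for Undirected Networks and Application to Bond Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemonnier, Scaman and Vayatis bounded influence in the Independent Cascade model through the spectral radius of the hazard matrix, whose entries are $-\ln(1-p_{ij})$. We determine, for undirected networks, when this matrix can be replaced by the smaller matrix $\mathcal P=(p_{ij})$. With independent random influencers, the classical final size formula evaluated at the spectral radius $\rho(\mathcal P)$ bounds the influence on every undirected network if and only if it predicts an infected fraction of at most $2/3$. In percolation terms, among undirected random graphs with independent edges and $\rho(\mathcal P)\le c$, the Erdős–Rényi graph has the asymptotically largest giant component if and only if $c\le\frac32\ln3$. For every sufficiently large $d$, there is a value of $c$ above this threshold at which the percolated random $d$-regular graph is extremal. We also find the optimal bound to second order just above the threshold.

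## 1 Introduction

The influence of a set of nodes is the expected size of the contagion that it starts. It is the objective of influence maximization [10], and it also describes Reed–Frost epidemics and percolation clusters. Since it is hard to compute exactly, one would like to control it by a single spectral parameter of the network.

Below the epidemic threshold, the spectral radius of the transmission matrix $\mathcal P$ is such a parameter. Draief, Ganesh and Massoulié [5] used it to bound the influence of a node by $O(\sqrt n)$, and Christoph, Morawski and Wigderson [4] recently studied the corresponding percolation threshold on arbitrary finite graphs. For the super-critical regime, Lemonnier, Scaman and Vayatis [12, 13] introduced the *hazard matrix* $\mathcal H_{ij}=-\ln(1-p_{ij})$. They showed in [13] that the giant component is asymptotically no larger than that of an Erdős–Rényi graph of mean degree $\rho(\mathcal H)$. As remarked in [12], $\rho(\mathcal H)$ is close to $\rho(\mathcal P)$ when all the $p_{ij}$ are small. However, a single edge with $p_{ij}$ near 1 makes $\rho(\mathcal H)$ arbitrarily large.

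Later refinements use more information about the network, such as its sensitive edges [11] or its nonbacktracking walks [1]. Related extremal questions have been treated within particular models. Britton and Trapman [3] maximize the giant component for a given mean degree over Poissonian graphs and thinned configuration models. Wilkinson, Ball and Sharkey [14] show that the Kermack–McKendrick model bounds the general stochastic epidemic, and Bizzotto, Ball and Britton [2] bound multitype final sizes from partial knowledge of the next-generation matrix. To our knowledge, the optimal super-critical bound in terms of $\rho(\mathcal P)$, over all undirected networks, was not known for any $\rho(\mathcal P)\in(1,2)$.

In this paper, we find the exact point at which the hazard matrix stops being dispensable. On undirected networks, the mean-field bound remains true with $\rho(\mathcal P)$ as long as it predicts at most two thirds of the nodes, however large the individual $p_{ij}$ are. Beyond two thirds, sparse regular graphs violate it. These counterexamples are themselves optimal among all undirected networks at infinitely many values of the spectral radius.

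Two ingredients come from earlier work. One is the message-passing upper bound of Karrer and Newman [8] (see also [1, 9, 14]). The other is the idea of testing the spectral condition on a vector built from infection probabilities [12]. The new step is a way of dividing the resulting quadratic form between the two ends of each edge.

Sec. 2 fixes the model. Sec. 3 states the influence bounds, and Sec. 4 gives the results on percolation. Sec. 5 describes the networks behind our lower bounds. The remaining proofs are in the Appendix.

## 2 Model

### 2.1 Influence in undirected networks

An *undirected network* is a symmetric matrix $\mathcal P\in[0,1]^{n\times n}$ with zero diagonal. Each edge $\{i,j\}$ is open independently with probability $p_{ij}$. A node is *infected* if an open path joins it to an influencer. This gives the same infection probabilities as the Independent Cascade dynamics [10, 12].

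The influencers consist of a fixed set $A$ of $n_0$ nodes, together with each other node independently with probability $q\in[0,1)$. We write $\sigma(A,q)$ for the expected number of infected nodes, and $\sigma(A)=\sigma(A,0)$. The size of the largest open component is $C_1$.

### 2.2 The final size formula

Let $L(z)=-\ln(1-z)$ and $\Lambda(z)=L(z)/z=\sum_{j\ge0}z^j/(j+1)$. The function $\Lambda$ is increasing and convex on $[0,1)$.

**Definition.** We denote by $\gamma(c,q)$ the largest solution in $[0,1)$ of
$$1-\gamma=(1-q)e^{-c\gamma},$$
and we set $\gamma(c)=\gamma(c,0)$.

Thus $\gamma(c)$ is the limiting fraction of nodes in the giant component of $\mathcal G(n,c/n)$, and $\Lambda(\gamma(c))=c$ for $c>1$. Three constants will recur:
$$\lambda=\ln 3,\qquad c_*=\Lambda(\tfrac23)=\tfrac32\lambda\approx1.648,\qquad \mu_*=\tfrac49\Lambda'(\tfrac23)=2-\lambda\approx0.901 .$$

## 3 Bounds for the influence in terms of the transmission matrix

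The first result holds for every finite undirected network and every set of influencers.

**Proposition 1.** *Let $\mathcal P$ be an undirected network with $\rho(\mathcal P)\le c$, and let $n_0<n$. If $z\in(0,2/3]$ satisfies*
$$L(z)\ \ge\ L(q)+cz+\frac{49}{36}\,\frac{c\,n_0}{z(n-n_0)},\tag{1}$$
*then $\sigma(A,q)\le n_0+z(n-n_0)$.*

For $q=0$, condition (1) has the form of the equation in [12, Proposition 1], with $\rho(\mathcal P)$ in place of the hazard radius. The differences are the factor $49/36$, which we do not claim to be optimal, and the restriction $z\le2/3$. The second result shows that this restriction cannot be relaxed.

**Proposition 2.** *Let $c>0$ and $0<q<1$. Let $\Gamma(c,q)$ be the supremum of $\sigma(\emptyset,q)/n$ over all undirected networks, of any size, with $\rho(\mathcal P)\le c$. Then:*

- *if $\gamma(c,q)\le2/3$, then $\Gamma(c,q)=\gamma(c,q)$;*
- *if $\gamma(c,q)>2/3$, then $\Gamma(c,q)>\gamma(c,q)$.*

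## 4 Application to bond percolation

The best possible asymptotic bound on the giant component in terms of $\rho(\mathcal P)$ is
$$g(c)=\limsup_{n\to\infty}\ \max_{\rho(\mathcal P)\le c}\frac{\mathbb E[C_1]}{n},$$
where the maximum is over undirected networks with $n$ nodes. The function $g$ is non-decreasing, and Erdős–Rényi graphs give $g\ge\gamma$.

**Proposition 3.** *We have $g(c)=\gamma(c)$ if and only if $c\le\frac32\ln3$. For $1<c\le\frac32\ln 3$, every undirected network with $\rho(\mathcal P)\le c$ satisfies*
$$\mathbb E[C_1]\le\gamma(c)\,n+O(\sqrt n),$$
*where the implied constant depends only on $c$.*

For example, take $p=1/2$ on any graph whose adjacency matrix has spectral radius 3. The hazard matrix bounds the giant fraction by $\gamma(3\ln2)\approx0.817$, whereas Proposition 3 gives $\gamma(3/2)\approx0.583$.

Past the threshold, other networks become extremal. For $d\ge3$ and $\frac1{d-1}<p<1$, let $\theta_d(p)=1-(1-pm)^d$, where $m$ is the unique solution in $(0,1)$ of $m=1-(1-pm)^{d-1}$. For bond percolation with parameter $p$ on the random $d$-regular graph, $C_1/n$ converges in probability to $\theta_d(p)$ [7].

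**Proposition 4.** *There is $d_0$ such that, for every integer $d\ge d_0$, there exists*
$$c_d=c_*+\frac{5\lambda\mu_*}{6d}+O(d^{-2})\qquad\text{with}\qquad g(c_d)=\theta_d(c_d/d).$$
*Moreover, as $c\downarrow c_*$,*
$$g(c)=\gamma(c)+\frac{2\ln3}{5(2-\ln3)^3}\,(c-c_*)^2+O\big((c-c_*)^3\big).$$

Finally, $\rho(\mathcal P)$ ceases to constrain the giant component at the value 2.

**Proposition 5.** *We have $g(c)=1$ for $c\ge2$, and $g(c)\le1-\frac{2-c}{10}$ for $c<2$. As $c\uparrow2$,*
$$g(c)\ge1-O\big(\sqrt{2-c}\,\ln^2(2-c)\big).$$

## 5 Particular networks

### 5.1 Regular networks

Fix $z\in(0,1)$ and put $w=(1-z)/z$. For $0<\ell<L(z)$, define
$$R(z,\ell)=\frac{\Lambda(z)}{\big(1-w(e^\ell-1)\big)\,\Lambda(1-e^{-\ell})}.$$
Given $d\ge3$, take $\ell=L(z)/d$, $m=1-e^{-(d-1)\ell}$ and $p=(1-e^{-\ell})/m$. Then $\frac1{d-1}<p<1$, $\theta_d(p)=z$ and $dp=R(z,\ell)$. Every $d$-regular graph with this transmission probability has $\rho(\mathcal P)=dp$. Hence
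$$g\big(R(z,L(z)/d)\big)\ge z.\tag{2}$$
The function $R$ extends analytically across $\ell=0$, and
$$\ln R(z,\ell)=\ln\Lambda(z)+\big(w-\tfrac12\big)\ell+\big(\tfrac1{24}+\tfrac w2+\tfrac{w^2}2\big)\ell^2+O(\ell^3).\tag{3}$$

The linear term explains the threshold. Compared with many weak edges, a few strong edges waste fewer transmissions on repeated infections, which saves $\ell/2$. On the other hand, a node cannot be infected by a neighbor that depends on it for infection, which costs $w\ell$. The saving is larger exactly when $z>2/3$. At $c=1.9$, for instance, cubic graphs reach $1-(11/19)^3\approx0.806$, while $\gamma(c)\approx0.767$.

### 5.2 Paths attached to a random core

Fix an integer $r\ge2$ and let $\beta=2\ln r$. Take a core of $N$ nodes, joined pairwise with probability $3/(2N)$. Add $\lfloor N/(4\beta^2)\rfloor$ disjoint paths of $r$ nodes, whose edges have probability 1. Join the first node of each path to each core node with probability $\beta/N$.

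Consider a vector whose restriction to the core is $\phi$ and whose restriction to the first nodes is $\chi$. In the quadratic form of $\mathcal P$, the core contributes at most $\frac32|\phi|^2$, and the connecting edges contribute at most $|\phi||\chi|\le\frac14|\phi|^2+|\chi|^2$. On a path carrying values $\psi_1,\dots,\psi_r$, the Cauchy–Schwarz inequality gives
$$\psi_1^2+2\sum_{i<r}\psi_i\psi_{i+1}=2|\psi|^2-\psi_r^2-\sum_{i<r}(\psi_i-\psi_{i+1})^2\le(2-r^{-2})|\psi|^2 .$$
Therefore $\rho(\mathcal P)\le2-r^{-2}$.

Since $\gamma(3/2)>1/2$, the core has a component of at least $N/2$ nodes with probability tending to 1. Each path then joins this component with probability at least $1-e^{-\beta/2}=1-1/r$. The core contains a fraction at most $4\beta^2/r+o(1)$ of all nodes, so
$$g(2-r^{-2})\ge1-\frac{1+16\ln^2r}{r}.\tag{4}$$
By contrast, $\theta_d(c/d)\le1-(1-2/d)^d\le26/27$ for $c\le2$ and $d\geq 3$. Random regular graphs are thus not extremal near $c=2$.

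### 5.3 Directed cycles

Symmetry is necessary in Propositions 1 and 2. A directed cycle with transmission probability $c\in(0,1]$ has $\rho(\frac{\mathcal P+\mathcal P^\top}2)=c$. For $q>0$, its limiting infected fraction $z$ satisfies $1-z=(1-q)(1-cz)<(1-q)e^{-cz}$. Hence $z>\gamma(c,q)$, even when both are small.

## 6 Conclusion

On undirected networks, the transmission matrix can replace the hazard matrix in the final size bound exactly up to an infected fraction of two thirds. The optimal bound $g(c)$ is now known for $c\le\frac32\ln3$, at the points $c_d$, and for $c\ge2$. Its other values in $(\frac32\ln3,2)$ remain open, and our proof does not give an explicit $d_0$.

## References

[1] E. Abbe, S. Kulkarni, E. J. Lee. Nonbacktracking bounds on the influence in independent cascade models. arXiv:1706.05295, 2017.

[2] A. Bizzotto, F. Ball, T. Britton. Bounds on $R_0$ and final epidemic size when the next-generation matrix $M$ is only partially known. arXiv:2602.23885, 2026.

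[3] T. Britton, P. Trapman. Maximizing the size of the giant. *J. Appl. Probab.* 49, 2012.

[4] M. Christoph, P. Morawski, Y. Wigderson. The critical probability for percolation on finite graphs. arXiv:2608.19145, 2026.

[5] M. Draief, A. Ganesh, L. Massoulié. Thresholds for virus spread on networks. *Ann. Appl. Probab.* 18, 2008.

[6] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12, 1963.

[7] S. Janson. On percolation in random graphs with given vertex degrees. *Electron. J. Probab.* 14, 2009.

[8] B. Karrer, M. E. J. Newman. Message passing approach for general epidemic models. *Phys. Rev. E* 82, 2010.

[9] B. Karrer, M. E. J. Newman, L. Zdeborová. Percolation on sparse networks. *Phys. Rev. Lett.* 113, 2014.

[10] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

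[11] E. J. Lee, S. Kamath, E. Abbe, S. Kulkarni. Spectral bounds for independent cascade model with sensitive edges. *CISS*, 2016.

[12] R. Lemonnier, K. Scaman, N. Vayatis. Tight bounds for influence in diffusion networks and application to bond percolation and epidemiology. arXiv:1407.4744, 2014.

[13] R. Lemonnier, K. Scaman, N. Vayatis. Spectral bounds in random graphs applied to spreading phenomena and percolation. arXiv:1603.07970, 2016.

[14] R. Wilkinson, F. Ball, K. Sharkey. The deterministic Kermack–McKendrick model bounds the general stochastic epidemic. arXiv:1602.01730, 2016.

# APPENDIX

## Mathematical arguments

When proving upper bounds, we may assume that all $p_{ij}<1$: multiply $\mathcal P$ by a factor increasing to 1 and use continuity.

### Message passing

Let $q_i=1$ for $i\in A$ and $q_i=q$ otherwise. By Brouwer's theorem, the system
$$1-m_{ij}=(1-q_i)\prod_{k\ne i,j}(1-p_{ik}m_{ki})\qquad(i\ne j)$$
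has a solution with all $m_{ij}\in[0,1]$. Fix one, and define
$$a_{ij}=p_{ij}m_{ji},\qquad 1-Z_i=(1-q_i)\prod_{j\neq i}(1-a_{ij}).$$
Then $1-Z_i=(1-m_{ij})(1-a_{ij})$ for every $j\ne i$. Also, $Z_i<1$ for $i\notin A$.

The next lemma is known [8]. We include its short proof.

**Lemma 1.** *Node $i$ is infected with probability at most $Z_i$.*

*Proof.* Let $\pi_i(U)$ be the probability that $i$ is infected in the network induced on $U\ni i$. Node $i$ escapes if and only if it is not an influencer and has no open edge to a node infected within $U\setminus\{i\}$. These are decreasing events, so the Harris inequality gives
$$1-\pi_i(U)\ge(1-q_i)\prod_{k\in U\setminus\{i\}}\big(1-p_{ik}\,\pi_k(U\setminus\{i\})\big).$$
By induction on $|U|$, we get $\pi_i(U)\le m_{ij}$ whenever $j\notin U$. Applying the inequality to the whole node set finishes the proof. ∎

If $Z_i=0$ and $p_{ij}>0$, then $m_{ij}=m_{ji}=0$, so $Z_j=0$. Such edges contribute zero to all the sums below, and we omit them.

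### Dividing an edge between its ends

For $0<Z\le1$ and $0\le a<1$, write
$$w=\frac{1-Z}Z,\qquad\alpha=\frac a{1-a},\qquad\varepsilon=w\alpha .$$
At $(Z,a)=(Z_i,a_{ij})$, we have $\varepsilon=1-m_{ij}/Z_i\in[0,1]$. Given a non-decreasing function $x=x(Z)\ge0$, put
$$f(Z)=(1+x)Z,\qquad T(Z,a)=aZ\big[(1+2x)(1+\varepsilon)+2\min(x,\varepsilon)^2\big].$$
Let $f_i=f(Z_i)$ and $T_i=\sum_jT(Z_i,a_{ij})$.

**Lemma 2.** *Every edge satisfies $T(Z_i,a_{ij})+T(Z_j,a_{ji})\le2p_{ij}f_if_j$. Consequently,*
$$\sum_iT_i\le\rho(\mathcal P)\sum_if_i^2.$$

*Proof.* Use unprimed letters at $i$ and primed letters at $j$, so that $m=m_{ij}$, $m'=m_{ji}$, $a=pm'$ and $a'=pm$. Then
$$aZ=pZZ'(1-\varepsilon'),\qquad a'Z'=pZZ'(1-\varepsilon).\tag{5}$$
Expanding both sides verifies the identity
$$2(1+x)(1+x')=(1+2x+\varepsilon)(1-\varepsilon')+(1+2x'+\varepsilon')(1-\varepsilon)+2(x+\varepsilon)(x'+\varepsilon').\tag{6}$$
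We may assume $m\le m'$. Then $Z'-Z=(1-p)(m'-m)\ge0$, so $x\le x'$. Moreover,
$$\varepsilon=\frac{pm'(1-m)}Z\ge\frac{pm(1-m')}{Z'}=\varepsilon'.$$
Using $xx'\ge x^2$, $\varepsilon\varepsilon'\ge\varepsilon'^2$ and $(x'-x)(\varepsilon-\varepsilon')\ge0$, we obtain
$$(x+\varepsilon)(x'+\varepsilon')\ge(x\varepsilon+x^2)(1-\varepsilon')+(x'\varepsilon'+\varepsilon'^2)(1-\varepsilon).$$
Insert this in (6), multiply by $pZZ'$ and use (5). Summing over edges gives the second claim. ∎

### The total received by a node

Except in the proof of Proposition 5, we choose
$$u=1-\frac2{3Z},\qquad x=\min\big(\max(u,0),\tfrac16\big).$$
Thus $x=0$ for $Z\le2/3$, $x=1/6$ for $Z\ge4/5$, and $w=(1-3u)/2$. Define
$$F(Z)=c_*f(Z)^2+\mu_*(Z-\tfrac23),\qquad k(Z)=\frac{F(Z)}{Z\,L(Z)}.$$
In terms of $u$ and $x$,
$$k=\frac{\lambda(1+x)^2+(2-\lambda)u(1-u)}{(1-u)\big(\lambda+\ln\frac{1-u}{1-3u}\big)}.\tag{7}$$
Let $\mu(z)=z^2\Lambda'(z)$, which is increasing. By convexity of $\Lambda$, for all $Z,z\in[0,1)$,
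$$ZL(Z)-\Lambda(z)Z^2\ \ge\ Z^2\Lambda'(z)(Z-z)\ \ge\ \mu(z)(Z-z),\tag{8}$$
and the second inequality is strict for $Z\ne z$.

**Lemma 3.** *For $0<a<1$ and $\alpha=a/(1-a)$:*

1. *$\Lambda(a)<1+\alpha/2$;*
2. *$\Lambda(a)\le1+\alpha/2-\alpha^2/9$ if $\alpha\le2/3$;*
3. *$\Lambda(a)\le1+\tau\alpha/2+\frac38(1-\tau)^2/\tau$ for every $\tau>0$.*

*Proof.* For (1), compare power series in $a$. For (2), truncate the alternating series $\Lambda(a)=1+\frac\alpha2-\frac{\alpha^2}6+\frac{\alpha^3}{12}-\cdots$ after the cubic term.

For (3), the coefficient of $a^j$ in $\Lambda^2$ is $\frac2{j+2}\sum_{i=1}^{j+1}\frac1i$. It is non-increasing in $j$ and equals $7/10$ at $j=5$. The coefficients of $\Lambda^2-\Lambda/2$ for $j=1,\dots,4$ are $\frac34,\frac34,\frac{17}{24},\frac{119}{180}$. Hence $\Lambda^2-\Lambda/2\le\frac12+\frac34\alpha$, which means
$$\Lambda\le\tfrac14+\tfrac34\sqrt{1+4\alpha/3}.$$
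Now apply $\sqrt Y\le(\tau Y+1/\tau)/2$. ∎

**Lemma 4.** *Suppose that $0\le Z<1$ and $L(Z)=h+\sum_eL(a_e)$, where $h\ge0$ and the sum is finite. Let $S=(1+2x)Zh+\sum_eT(Z,a_e)$.*

1. *If $Z\le2/3$, then $S\ge ZL(Z)$.*
2. *For every $Z$, $S\ge F(Z)$. For each $\delta>0$, there is $\omega(\delta)>0$ such that $S\ge F(Z)+\omega(\delta)$ whenever $|Z-2/3|\ge\delta$.*
3. *If $0<Z\le4/5$, then $T(Z,a_e)\ge k(Z)\,Z\,L(a_e)$ for each $e$.*

*Proof.* We may assume $h=0$. Indeed, replace $h$ by $M$ further terms with $L(a_e)=h/M$. Their contribution to $S$ tends to $(1+2x)Zh$ as $M\to\infty$.

In each case below, we bound $S$ from below by a continuous function of $Z$ that exceeds $F(Z)$ for $Z\ne2/3$, including in the limit $Z\to1$. The existence of $\omega(\delta)$ then follows by compactness.

**Case $Z\le2/3$.** Here $\varepsilon\ge\alpha/2$, so Lemma 3(1) gives $T(Z,a)\ge ZL(a)$. Thus $S\ge ZL(Z)$. By (8) with $z=2/3$, we have $ZL(Z)\ge F(Z)$, strictly if $Z<2/3$. In particular, $k\le1$.

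**Case $2/3<Z\le4/5$.** Here $x=u\in(0,1/6]$ and $w\ge1/4$. Put $\xi=3.15\,x^2$. It suffices to prove
$$T(Z,a)\ge(1+2x)(1-\xi)\,ZL(a)\qquad\text{and}\qquad(1+2x)(1-\xi)>k.\tag{9}$$
Since $2/(1+2x)\ge3/2$, the first inequality follows from
$$(1-\xi)\Lambda(a)\le1+\varepsilon+\tfrac32\min(x,\varepsilon)^2.\tag{10}$$

If $\varepsilon\le x$, then $\alpha\le2/3$. By Lemma 3(2) and $\varepsilon\ge\alpha/4$,
$$(1-\xi)\Lambda(a)-1-\varepsilon\le\tfrac32x\alpha-3x^2-\tfrac19\alpha^2\le\big(\tfrac3{16}-\tfrac19\big)\alpha^2\le\tfrac32\varepsilon^2.$$
If $\varepsilon>x$, then Lemma 3(3) with $\tau=(1-3x)/(1-\xi)$ gives
$$(1-\xi)\Lambda(a)-1-\varepsilon\le x^2\left[\frac{3(3-3.15x)^2}{8(1-3x)}-3.15\right].$$
The fraction is convex in $x$, and it is below $4.6$ at both $x=0$ and $x=1/6$. The bracket is therefore below $3/2$, which proves (10).

For the second inequality in (9), write (7) as $k=U/D$, where
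$$U=\lambda+(2+\lambda)x+(2\lambda-2)x^2\le1.1+3.1x+0.2x^2,$$
$$D=\lambda+(2-\lambda)x+2x^2+\tfrac{14}3x^3+\tfrac{34}3x^4+\tfrac{142}5x^5+\cdots.$$
All coefficients of $D$ are positive, because $(3^j-1)/j$ increases with $j$. Hence
$$E:=(1+2x)D-U\ge x^2(3.6+8.6x+20x^2+50x^3).$$
We need $(1-\xi)E>\xi U$. The two estimates give
$$\frac{(1-\xi)E-\xi U}{x^2}\ge(0.135-1.165x+8.03x^2)+x^3(22.91-63x-157.5x^2).$$
The first quadratic has negative discriminant, and the second is positive on $[0,1/6]$. This proves (9).

**Case $Z\ge4/5$.** Put $t=L(Z)$, $y=\sqrt{1-Z}\le5^{-1/2}$ and $\ell_e=L(a_e)$. For $a=1-e^{-\ell}$, let
$$G(\ell)=aZ(1+\varepsilon)=(2Z-1)(1-e^{-\ell})+(1-Z)(e^\ell-1).$$

We first show that $G(\ell)/\ell$ is non-increasing on $(0,t/2]$. The function $G-\ell G'$ vanishes at 0 and has derivative $-\ell G''$, where $G''$ is increasing. So it is enough to check that $G-\ell G'\ge0$ at $\ell=t/2=-\ln y$. At this point, $G=(1-y)^2(1+2y)$ and $G'=2y(1-y^2)$, so
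$$\frac G{G'}-\ell=\frac1{2y}-\frac y{1+y}+\ln y.$$
The right side decreases on $(0,1/2]$ and exceeds $0.004$ at $y=5^{-1/2}$, as required.

Next, we claim that
$$\sum_eG(\ell_e)\ge2G(t/2)=2-6y^2+4y^3.\tag{11}$$
If every $\ell_e\le t/2$, this follows from the monotonicity just proved. Otherwise, say $\ell_1>t/2$, and put $m=1-e^{-(t-\ell_1)}$. The same monotonicity gives
$$\sum_eG(\ell_e)\ge G(\ell_1)+G(t-\ell_1)=2Z^2-2y^2a_1m.$$
Since $(1-a_1)(1-m)=y^2$, we have $a_1m\le(1-y)^2$, and (11) follows.

In the present range,
$$T=\tfrac43G+2aZ\min(\tfrac16,\varepsilon)^2,\qquad F=\tfrac{49}{36}c_*Z^2+\mu_*(Z-\tfrac23),$$
with $\frac{49}{36}c_*=2.24300\ldots$ and $\mu_*=0.90138\ldots$.

Suppose first that every $a_e\le3/7$. Then $\ell_e\le\ln\frac74\le t/2$, so
$$S\ge\frac43\cdot\frac{G(\ln\frac74)}{\ln\frac74}\,t=\frac{3+Z}{7\ln\frac74}\,t\ge0.97\,L(Z).$$
The function $0.97L-F$ is convex on $[4/5,1)$. At $4/5$, its value exceeds $0.005$ and its derivative exceeds $0.3$. It therefore exceeds $0.005$ throughout.

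Suppose now that some $a_e>3/7$. This term has $\varepsilon>3w/4$, so
$$2a_eZ\min(\tfrac16,\varepsilon)^2\ge\min\Big(\frac Z{42},\frac{27y^4}{56Z}\Big)\ge\frac{10}{21}y^4.$$
Together with (11), this yields
$$S-F(Z)\ge\varphi(y):=0.123-2.613y^2+5.333y^3-1.767y^4.$$
We have $\varphi'(y)=-y(5.226-15.999y+7.068y^2)$. The quadratic factor decreases on $[0,1/2]$, is positive at $0.39$, and lies in $(-0.043,0)$ at $0.4$. So $\varphi$ attains its minimum over $[0,1/2]$ in $(0.39,0.4)$. This minimum is at least $\varphi(0.4)-0.01\times0.018$, which is positive because $\varphi(0.4)>0.0009$. ∎

## Proofs of Propositions 1, 2 and 3

*Proof of Proposition 1.* Let $h=L(q)$ and $c'=\Lambda(z)-h/z$. Lemma 4 applies to each $i\notin A$, with $S_i=T_i+h(2f_i-Z_i)$. We claim that
$$S_i\ge\Lambda(z)f_i^2+\mu(z)(Z_i-z).$$
For $Z_i\le2/3$, this follows from Lemma 4(1) and (8). For $Z_i>2/3$, it follows from Lemma 4(2), because $(c_*-\Lambda(z))f_i^2\ge\mu(z)(\frac23-z)$ and $\mu_*\ge\mu(z)$. Rearranging gives
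$$T_i\ge c'f_i^2+\frac hz(f_i-z)^2+(\mu(z)+h)(Z_i-z).$$
Nodes of $A$ have $f_i=7/6$ and $T_i\ge0$. Lemma 2 therefore implies
$$(c'-c)\sum_{i\notin A}f_i^2+(\mu(z)+h)\sum_{i\notin A}(Z_i-z)\le\tfrac{49}{36}c\,n_0.\tag{12}$$
This inequality holds for every $z\in(0,2/3]$.

Now assume (1), and suppose that the second sum in (12) is positive. By the Cauchy–Schwarz inequality, $\sum_{i\notin A}f_i^2\ge(n-n_0)z^2$. By (1), the first term of (12) is then at least $\frac{49}{36}cn_0$, a contradiction. Hence $\sum_{i\notin A}Z_i\le z(n-n_0)$, and Lemma 1 concludes. ∎

*Proof of Proposition 2.* Write $\gamma=\gamma(c,q)$ and $h=L(q)$. If $\gamma\le2/3$, Proposition 1 with $A=\emptyset$ and $z=\gamma$ gives $\Gamma\le\gamma$.

For the lower bounds, fix $d>\max(c,2)$ and take $p=c/d$ on $d$-regular graphs whose girth tends to infinity [6]. Count only infections coming from within a fixed distance, and then let this distance grow. This shows that
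$$\Gamma\ge Z:=1-(1-q)(1-pm)^d,$$
where $m\ge q$ is the smallest solution in $[0,1]$ of $m=1-(1-q)(1-pm)^{d-1}$. With $a=pm>0$, we have $m=Z(1-\varepsilon)$, and so
$$L(Z)-h=dL(a)=cZ(1-\varepsilon)\Lambda(a)=cZ\big(1+(\tfrac12-w)a+O(a^2)\big).$$
As $d\to\infty$, $a$ tends to 0 and $Z$ stays away from 0 and 1. The convex function $L(Z)-h-cZ$ is negative on $[0,\gamma)$ and positive on $(\gamma,1)$. Thus $Z\to\gamma$, which gives $\Gamma\ge\gamma$.

If $\gamma>2/3$, then $\frac12-w$ has a positive limit. For large $d$ we then have $L(Z)-h>cZ$, that is, $Z>\gamma$. ∎

**Lemma 5.** *If $\sigma(A)\le zn+K|A|$ for all $A$, then $\mathbb E[C_1]\le zn+(2K+1)\sqrt n$.*

*Proof.* Draw $M=\lceil\sqrt n\rceil$ influencers independently and uniformly. Given the open edges, they all miss a fixed largest component with probability at most $e^{-MC_1/n}$. Hence
$$\mathbb E[C_1]\le zn+KM+\mathbb E\big[C_1e^{-MC_1/n}\big]\le zn+KM+n/M.\qquad∎$$

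*Proof of Proposition 3.* Let $1<c\le c_*$, and apply (12) with $q=0$ and $z=\gamma(c)$, so that $c'=c$. This gives $\sigma(A)\le\gamma(c)n+K|A|$ with $K$ depending only on $c$, and Lemma 5 applies. For $c\le1$, monotonicity gives $g(c)=0=\gamma(c)$.

Let $c>c_*$ and $z=\gamma(c)>2/3$. By (3), $R(z,L(z)/d)<\Lambda(z)=c$ for some large $d$. The inequality $R(z,L(z)/d)<c$ persists when $z$ is slightly increased, so (2) gives $g(c)>\gamma(c)$. ∎

## Proof of Proposition 4

Write $z=\frac23+\eta$. By (3) and the implicit function theorem, the equation $\partial_\ell R=0$ has an analytic solution $\ell(z)$ near $(z,\ell)=(2/3,0)$. Setting $\bar R(z)=R(z,\ell(z))$, we find
$$\ell(z)=\tfrac{27}{10}\eta+O(\eta^2),\qquad\bar R(z)=\Lambda(z)\big(1-\tfrac{243}{80}\eta^2+O(\eta^3)\big).\tag{13}$$
We will show that $g(\bar R(z))\le z$ for small $\eta>0$. Take $q=0$, and replace $F$ by
$$F_z(Z)=\bar R(z)f(Z)^2+\nu_z(Z-z),\qquad\nu_z=f(z)^2\bar R'(z).$$
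Then $F_z=F+O(\eta)$ uniformly on $[0,1]$. Put
$$k_z(Z)=\frac{F_z(Z)}{ZL(Z)},\qquad D_z(Z,a)=k_z(Z)\,Z\,L(a),$$
so that $\sum_jD_z(Z_i,a_{ij})=F_z(Z_i)$ whenever $0<Z_i<1$. Call a node *central* if $|Z_i-2/3|\le\delta$.

**Lemma 6.** *If $\delta>0$ and $\eta>0$ are small enough, every edge between central nodes satisfies*
$$D_z(Z_i,a_{ij})+D_z(Z_j,a_{ji})\le2p_{ij}f_if_j.$$

*Proof.* We use the notation of Lemma 2. By (5) and (6), the right side minus the left side equals $pZZ'\Theta$, where
$$\begin{aligned}\Theta={}&2(x+\varepsilon)(x'+\varepsilon')+(1-\varepsilon')\big[1+2x+\varepsilon-k_z(Z)\Lambda(a)\big]\\&+(1-\varepsilon)\big[1+2x'+\varepsilon'-k_z(Z')\Lambda(a')\big].\end{aligned}$$

**Small $p$.** Near $(Z,Z',p)=(2/3,2/3,0)$, the messages $m,m'$ are analytic functions of $(Z,Z',p)$. Let $b=p/3$, and let $u_0=\frac32\eta+O(\eta^2)$ be the value of $u$ at $z$. For each choice of signs of $u$ and $u'$, the function $\Theta$ agrees with an analytic function of $(u,u',b,u_0)$ near the origin. We compute its Taylor expansion.

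From (13) and $\Lambda''(2/3)=\frac{27}4\lambda$, we get
$$\bar R(z)=c_*+\tfrac94\mu_*\eta-\tfrac{189}{160}\lambda\eta^2+O(\eta^3),\qquad\nu_z=\mu_*+\big(6\mu_*-\tfrac{21}{20}\lambda\big)\eta+O(\eta^2).$$
Put $s=\mu_*/\lambda\approx0.82$ and $\kappa=4s-\frac7{20}\approx2.93$. Together with (7), these expansions give $k_z(Z)=1+2x-W(u)$ up to cubic terms, where
$$W(u)=\begin{cases}\kappa(u-u_0)^2+\frac7{20}u^2&\text{if }u\ge0,\\[2pt]\kappa u_0^2+(6s-\frac7{10})u_0|u|+(1+2s)u^2&\text{if }u\le0.\end{cases}$$
Moreover, $\varepsilon=(1-3u)\alpha/2$ and $\Lambda(a)=1+\frac\alpha2-\frac{\alpha^2}6+O(\alpha^3)$. Both $\alpha$ and $\alpha'$ equal $2b$ to first order. Hence $\Theta$ equals, up to cubic terms,
$$Q=2xx'+W(u)+W(u')-3b(u+u')+\tfrac{10}3b^2.$$

Suppose first that $u,u'\ge0$. Then
$$Q=\kappa\big[(u-u_0)^2+(u'-u_0)^2\big]-\tfrac{13}{40}(u-u')^2+\tfrac{10}3\big(b-\tfrac9{20}(u+u')\big)^2.$$
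Since $\kappa>13/20$, this form is non-negative and vanishes only when $u=u'=u_0$ and $b=\frac9{10}u_0$. Its Hessian in $(u,u',b)$ is positive definite. So, for all small $u_0$, the function $\Theta$ is convex in $(u,u',b)$ on a fixed small box with $u,u',b\ge0$.

On the diagonal $Z=Z'$, with $\ell=L(a)$, we have exactly
$$\Theta=\frac{2\big[f(Z)^2\big(R(Z,\ell)-\bar R(z)\big)-\nu_z(Z-z)\big]}{Z^2R(Z,\ell)}.$$
By the definitions of $\ell(z)$ and $\nu_z$, this expression and its gradient vanish at $(Z,\ell)=(z,\ell(z))$. The derivative across the diagonal vanishes by symmetry. This point lies in the box for small $\eta>0$, so convexity gives $\Theta\ge0$ there.

Suppose next that $\min(u,u')\le0$. For $b,u_0\ge0$, replacing a negative $u$ or $u'$ by 0 strictly decreases $Q$. Thus $Q$ is positive, except at the origin, on the closed cone $\{\min(u,u')\le0,\ b\ge0,\ u_0\ge0\}$. By homogeneity, it dominates the cubic remainder near the origin.

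We conclude that there is $p_0>0$ such that $\Theta\ge0$ for $p\le p_0$ and all small $\delta,\eta$.

**The range $p_0\le p\le1$.** Here we regard $\Theta$ as a continuous function of $(m,m',p,z)$. Suppose $Z=Z'=z=2/3$. Then $x=x'=0$, $k_z=1$, $\varepsilon=\alpha/2$ and $\varepsilon'=\alpha'/2$, so all three terms of $\Theta$ are non-negative. One of the messages is positive, say $m'$. Then $a>0$ and $\varepsilon'<1$, and the second term is positive by Lemma 3(1). By compactness, $\Theta>0$ throughout this range when $\delta$ and $\eta$ are small. ∎

**Lemma 7.** *For all small $\eta>0$, we have $g(\bar R(z))\le z$.*

*Proof.* Fix a small $\delta\le1/12$, and then take $\eta$ small. Let $\rho(\mathcal P)\le\bar R(z)$. We divide each quantity $2p_{ij}f_if_j$ between the two ends of its edge.

Each central end receives $D_z$. Lemma 6 allows this when both ends are central. When neither end is central, each receives $T$, as allowed by Lemma 2.

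Suppose that $i$ is central and $j$ is not. By Lemma 4(3), there is an absolute constant $C$ such that
$$D_z(Z_i,a_{ij})\le T(Z_i,a_{ij})+C\eta\,a_{ij}.$$
If $a_{ij}\ge1/3$, then in fact $D_z\le T$ for small $\delta,\eta$, because $1+\alpha/2-\Lambda(a)$ is bounded away from 0 on $[1/3,3/4]$. If $a_{ij}<1/3$, then $m_{ij}\ge Z_i-a_{ij}\ge1/4$, and so $a_{ij}\le p_{ij}\le4a_{ji}$. In both cases, Lemma 2 leaves at least $T(Z_j,a_{ji})-4C\eta\,a_{ji}$ for $j$.

Central nodes now hold $F_z(Z_i)$. Nodes of $A$ hold a non-negative amount, since $T(1,a)\ge a$. For any other node $j$, the sum $\sum_ia_{ji}$ is at most $L(Z_j)\le\ln3$ if $Z_j\le2/3$, and at most $\frac32T_j$ otherwise. By Lemma 4(2), such a node holds at least
$$(1-6C\eta)\big(F(Z_j)+\omega(\delta)\big)-5C\eta,$$
which is at least $F_z(Z_j)$ for small $\eta$.

Summing over nodes gives $\sum_{i\notin A}F_z(Z_i)\le\bar R(z)\sum_if_i^2$, that is,
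$$\nu_z\sum_{i\notin A}(Z_i-z)\le\tfrac{49}{36}\bar R(z)\,n_0.$$
Since $\nu_z>0$, Lemmas 1 and 5 finish the proof. ∎

*Proof of Proposition 4.* By (13), for each large $d$ the equation $L(z)=d\,\ell(z)$ has a solution
$$z_d=\frac23+\frac{10\lambda}{27d}+O(d^{-2}).$$
Let $c_d=\bar R(z_d)$. By Sec. 5.1, $\theta_d(c_d/d)=z_d\le g(c_d)$, and Lemma 7 gives the reverse inequality. The expansion of $c_d$ follows from $\bar R'(2/3)=\frac94\mu_*$.

For any small $\eta>0$, let $d$ be an integer nearest to $L(z)/\ell(z)$. Then $L(z)/d=\ell(z)+O(\eta^2)$. Since $\partial_\ell R$ vanishes at $\ell(z)$, we get $R(z,L(z)/d)=\bar R(z)+O(\eta^4)$. Combining (2), Lemma 7 and the monotonicity of $g$,
$$g(c)=\bar R^{-1}(c)+O\big((c-c_*)^4\big).$$
Finally, (13) gives
$$\bar R^{-1}(c)-\Lambda^{-1}(c)=\frac{243}{80}\cdot\frac{c_*}{(9\mu_*/4)^3}\,(c-c_*)^2+O\big((c-c_*)^3\big).$$
Here $\Lambda^{-1}=\gamma$, and the coefficient equals $2\lambda/(5\mu_*^3)$. ∎

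## Proof of Proposition 5

A cycle whose edges all have probability 1 shows that $g(c)=1$ for $c\ge2$. The lower bound as $c\uparrow2$ is (4) with $r=\lceil(2-c)^{-1/2}\rceil$.

For the upper bound, take $q=0$ and apply Lemma 2 with $x\equiv0$. This gives $\sum_iT_i\le cn$. For $i\notin A$, we have $T_i\ge2-10(1-Z_i)$: this follows from (11) if $Z_i\ge4/5$, and the right side is negative otherwise. Summing and using Lemma 1,
$$\sigma(A)\le\Big(1-\frac{2-c}{10}\Big)n+\frac{n_0}5 .$$
Lemma 5 completes the proof. ∎
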